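# THE FASTEST POSSIBLE CONVERGENCE OF THE INTEGRATED r-th ORDER ERROR OF MULTIVARIATE HISTOGRAMS FOR CONTINUOUS DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the ordinary histogram, with a separate bin width for each axis, of a sample from a density $f$ on $R^d$, $d\ge2$. For smooth $f$ the classical order of the $L_r$ error, $1\le r<\infty$, is $n^{-1/(d+2)}$. We show that the best exponent allowed by any continuous density is $1/(2+\min(r,d))$, which does not depend on $d$ once $d\ge r$. For $r\le d$, a sequence $\rho_n\downarrow0$ with $n\rho_n^2\uparrow\infty$ bounds the order of the error for some continuous density if and only if $\sum n^{-1}(n\rho_n^{r+2})^{1/r}=\infty$. For $r=1$, some Hölder density of order $\alpha\le1$ improves on the classical exponent if and only if $\alpha<1-1/d$. For $d=2$ the best exponent is found for all $r$ and $\alpha$. The lower bounds allow the bins to depend on both the sample and $f$.

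---

Let $X_1,X_2,\dots$ be independent observations with density $f$ on $R^d$. Throughout, $d\ge2$ and $1\le r<\infty$. An origin $(a_1,\dots,a_d)$ and widths $h_1,\dots,h_d$ determine a grid, whose cells are the boxes $\prod_i[a_i+l_ih_i,\,a_i+(l_i+1)h_i)$ with integers $l_i$. On a cell $\Delta$ the histogram $f_n$ equals $\nu(\Delta)/(nh_1\cdots h_d)$, where $\nu(\Delta)$ counts the points $X_1,\dots,X_n$ in $\Delta$. Its errors are

$$m_{nr}=\|f_n-f\|_r^r,\qquad M_{nr}=E\,m_{nr}. \tag{1}$$

Chen and Zhao [5] proved that $M_{nr}\to0$ and $m_{nr}\to0$ a.s. when $f\in L_r$, $\max h_i\to0$ and $nh_1\cdots h_d\to\infty$. In their converse, step densities are exceptional. (A density which is a step function of just one coordinate must be excepted too, since the width on that axis can be kept fixed.) For a continuous density all $d$ widths have to tend to zero. We ask how fast the convergence can then be, for the most favourable $f$.

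Under differentiability assumptions the optimal $L_1$ and $L_2$ errors are of order $n^{-1/(d+2)}$. See Scott [12], Freedman and Diaconis [8] and Devroye and Györfi [7, Ch. 5] for the line, and Lecoutre [11] and Beirlant and Györfi [2] for $R^d$. Smooth functions can be approximated at a better order by constants on general convex cells [6], but these cells do not form a grid. In this paper we keep the grid and drop differentiability. The classical exponent turns out to be a bound for all continuous densities exactly when $r\ge d$.

Let $\rho_n>0$. We say that $f$ **admits the rate** $\rho_n$ if $m_{nr}=O_P(\rho_n^r)$ for some choice of origins and widths, which may depend on $n$, on $f$ and on the sample.

**Theorem 1.** (i) *Let $r\le d$. If a continuous density on $R^d$ admits the rate $\rho_n$, then*

$$\sum_{n=1}^\infty n^{-1}\big(n\rho_n^{r+2}\big)^{1/r}=\infty. \tag{2}$$

(ii) *Conversely, suppose that $\rho_n\downarrow0$, $n\rho_n^2\uparrow\infty$ and (2) holds. Then there are a compactly supported continuous density on $R^d$ and nonrandom grids such that*

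$$M_{nr}=O(\rho_n^r). \tag{3}$$

*If $n\rho_n^2\ge n^\delta$ for some $\delta>0$ and all large $n$, then also*

$$m_{nr}=O(\rho_n^r),\quad\text{a.s.} \tag{4}$$

(iii) *Let $r>d$. Then no continuous density on $R^d$ admits a rate $\rho_n=o(n^{-1/(d+2)})$.*

Thus in every dimension $d\ge2$ some continuous density has mean integrated square error $M_{n2}=O(1/(\sqrt n\log n))$. On the other hand, (i) and Markov's inequality give $\sum M_{n2}/\sqrt n=\infty$ for every continuous density and every rule for choosing the grid. Likewise $M_{n1}=O((n\log n)^{-1/3})$ is possible, while $\sum M_{n1}^3<\infty$ is not.

The next theorem shows that the gain requires roughness. For $0<\alpha\le1$, let $D(\alpha)$ be the infimum of the numbers $D>0$ such that some density on $R^d$, locally Hölder continuous of order $\alpha$, admits the rate $n^{-1/(D+2)}$. Put

$$\tau=\{1+(r-1)\alpha\}/r .$$

**Theorem 2.** (i) *We have $\min(r,d)\le D(\alpha)\le d$, and $D(\alpha)\to\min(r,d)$ as $\alpha\to0$.*

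(ii) *If $\alpha\ge(d-1)/(d+r-1)$, then $D(\alpha)=d$. For $r=1$ this is sharp: $D(\alpha)<d$ if and only if $\alpha<1-1/d$.*

(iii) *Let $d=2$. Then $D(\alpha)=2$ for $\alpha\ge1/2$, and*

$$D(\alpha)=\min\Big\{2,\ \frac{1+2\sqrt{\alpha(1-\alpha)}}{\tau}\Big\},\qquad 0<\alpha<1/2. \tag{5}$$

For example, the fastest power rate in $L_1$ for a plane density of Hölder order $\alpha\le1/2$ is $n^{-1/(3+2\sqrt{\alpha(1-\alpha)})}$.

In our examples the axes take turns in needing a finer width. The device of letting the factors of a product vary on different ranges of scales comes from the dimension theory of product sets; see Besicovitch and Moran [3] and Sharples [13]. That a nonconstant continuous function cannot be approximated too well by dyadic step functions goes back to the work of Golubov [9] and Bochkarev [4] on Haar coefficients. Inequality (7) below is a result of this kind for grids which need not be nested. The ratio argument ending the proof is of a type familiar from the linear search problem [1].

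**Proof of the theorems.** The letters $c,C$ denote positive constants, which may depend on $f,d,r$ and other fixed parameters. We write $p(\Delta)=\int_\Delta f$. There are six parts. In (A)–(C) and (F), $f$ is a continuous density, and we assume $f\in L_r$, since otherwise $m_{nr}=\infty$.

### (A). An inequality for step approximations

Fix a closed cube $Q$, with edges parallel to the axes and of length $\ell\le1$, on which $f$ is positive. Let $F_i(t)$, $t\in R$, be obtained from $f$ by setting the $i$-th coordinate equal to $t$ and integrating the other coordinates over the corresponding edges of $Q$. Then $F_i$ is continuous, nonnegative, not identically zero, and belongs to $L_1\cap L_r$. It is locally Hölder of order $\alpha$ if $f$ is.

Let $N_i(\epsilon)$ be the least positive integer $N$ such that $\|F_i-g\|_r\le\epsilon$ for some $g$ which is constant on the cells of a one-dimensional grid of width at least $1/N$. This number is finite and nonincreasing in $\epsilon$. Put

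$$N(\epsilon)=N_1(\epsilon)\cdots N_d(\epsilon).$$

Fix $i$. Take any $\epsilon_1,\dots,\epsilon_J>0$ and $1=w_0\ge w_1\ge\dots\ge w_J>0$ with $2w_JN_i(\epsilon_J)\le1$, and define

$$K_0=1,\qquad K_j=\prod_{l=1}^j\lceil4w_{l-1}N_i(\epsilon_l)\rceil. \tag{6}$$

We shall show that

$$c\le\sum_{j=1}^J\epsilon_jK_j^{1-1/r}w_j^{-1/r}+K_J\,\omega(w_J), \tag{7}$$

where $\omega$ is the modulus of continuity of $F_i$ on a fixed compact interval, and $c$ does not depend on $J$, the $\epsilon_j$ or the $w_j$.

The integrals of $F_i$ over consecutive unit intervals cannot all be equal. Hence there is an integer $t_0$ such that $\psi_0(t)=(1-|t-t_0|)_+$ satisfies $\int F_i\psi_0'\ne0$. We take $\omega$ on $[t_0-3,t_0+3]$. Let $g_j$ be a step function as in the definition of $N_i(\epsilon_j)$, and let $\Gamma_j$ be its set of grid points. Define

$$\psi_j(t)=\min\big\{\psi_{j-1}(t),\ \big(1-\operatorname{dist}(t,\Gamma_j)/w_j\big)_+\big\}.$$

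This function has Lipschitz constant at most $1/w_j$ and agrees with $\psi_{j-1}$ on $\Gamma_j$.

Consider the open intervals of radius $w_j$ centred at the points of $\Gamma_j$. Those which meet a given open interval of radius $w_{j-1}$ have their centres in an open interval of length $4w_{j-1}$, so there are at most $\lceil4w_{j-1}N_i(\epsilon_j)\rceil$ of them. By induction, $\{\psi_j>0\}$ is covered by at most $K_j$ intervals of this family. With $r'$ the exponent conjugate to $r$, we get

$$\|\psi_j'\|_{r'}\le2K_j^{1-1/r}w_j^{-1/r},$$

and this bound is nondecreasing in $j$. Since $\psi_{j-1}-\psi_j$ vanishes on $\Gamma_j$, we have $\int g_j(\psi_{j-1}-\psi_j)'=0$. Hölder's inequality therefore gives

$$\Big|\int F_i(\psi_{j-1}-\psi_j)'\Big|\le4\epsilon_jK_j^{1-1/r}w_j^{-1/r}.$$

The intervals covering $\{\psi_J>0\}$ are disjoint, and $\psi_J$ vanishes at their ends. Subtracting from $F_i$ its value at the centre of each, we obtain $|\int F_i\psi_J'|\le2K_J\omega(w_J)$. The sum of these estimates bounds $|\int F_i\psi_0'|$, which proves (7).

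A first consequence is

$$N_i(\epsilon)\to\infty,\quad\text{as }\epsilon\to0. \tag{8}$$

Indeed, if $N_i$ were bounded, we could contradict (7) by taking $J=1$ and letting first $\epsilon_1\to0$, then $w_1\to0$.

Now write $N_{ik}=N_i(2^{-k})$, and take $\epsilon_j=2^{-(k+j-1)}$ and $w_j=1/(4N_{i,k+j})$ for $j\ge1$. Then $K_j=4N_{ik}$ for every $j\ge1$. Letting $J\to\infty$ in (7) yields

$$N_{ik}^{1-1/r}\sum_{m>k}2^{-m}N_{im}^{1/r}\ge c. \tag{9}$$

For a given $k$ choose $i$ so that $N_{ik}\le N(2^{-k})^{1/d}$. By monotonicity, $N(2^{-m})\ge N_{im}N(2^{-k})/N_{ik}$ for $m>k$. Hence (9) implies, for all $k\ge1$,

$$\sum_{m>k}2^{-m}N(2^{-m})^{1/r}\ge c\,\frac{N(2^{-k})^{1/r}}{N_{ik}}\ge c\,N(2^{-k})^{1/r-1/d}. \tag{10}$$

### (B). The sampling error, uniformly over all grids

Suppose that $f$ admits the rate $\rho_n$. Choose $C_0$ so that $P(\|f_n-f\|_r\le C_0\rho_n)\ge1/2$ for large $n$. We shall prove that, for all large $n$,

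$$N(\epsilon)\le C(n\epsilon^2+\log^2n)\quad\text{whenever}\quad C_0\rho_n\le\epsilon\le1/\log n. \tag{11}$$

We use the standard device of Poissonization. Let $P^*$ refer to a sample whose size is Poisson with mean $n$, so that counts in disjoint sets are independent Poisson variables. The size equals $n$ with probability at least $1/(3\sqrt n)$. Thus every event $E$ defined by the counts satisfies

$$P(E)\le3\sqrt n\,P^*(E). \tag{12}$$

An *array* is obtained by cutting a half-open box $V\subset Q$ into $k_i$ equal parts along the $i$-th axis, for each $i$. It has $K=k_1\cdots k_d$ cells $\Delta$. Put $Z=\sum_\Delta|\nu(\Delta)-np(\Delta)|$. We claim that there is an $\eta>0$ such that, with probability tending to one,

$$Z\ge\eta\sqrt{nK} \tag{13}$$

simultaneously for all arrays with $\log^2n\le K\le n/\log n$ whose box has all edges at least $\ell/4$.

First fix an array with $K$ in this range and with edges at least $\ell/5$. Each cell has $p(\Delta)\ge c_1/K$, where $c_1>0$ is a constant. If $Z\le2\eta\sqrt{nK}$, then at least $K/2$ cells satisfy $|\nu(\Delta)-np(\Delta)|\le4\eta\sqrt{n/K}$. The atoms of a Poisson law with mean $m$ are at most $m^{-1/2}$. So under $P^*$ a given cell satisfies this inequality with probability at most

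$$(8\eta\sqrt{n/K}+1)(c_1n/K)^{-1/2}\le1/16,$$

provided $\eta$ is small and $n$ is large. By (12),

$$P(Z\le2\eta\sqrt{nK})\le3\sqrt n\,2^K16^{-K/2}\le3\sqrt n\,2^{-\log^2n}.$$

At most $n^C$ of these arrays have the corners of $V$ in $n^{-3}\mathbb Z^d$. With probability tending to one, $Z>2\eta\sqrt{nK}$ for all of them.

Since $f$ is bounded on $Q$, with probability $1-O(1/n)$ any two sample points in $Q$ differ by more than $n^{-3}$ in every coordinate. Given an array as in the claim, move the faces of $V$ inward to the lattice, keeping the $k_i$. Each of the at most $2dK$ bounding and cutting hyperplanes sweeps out a slab of width at most $n^{-3}$. The part of such a slab in $Q$ contains at most one sample point and has probability at most $Cn^{-3}$. Hence $Z$ changes by at most $CK\le C\sqrt{nK/\log n}$, and (13) follows.

For large $n$ there is therefore a sample for which both the claim and $\|f_n-f\|_r\le C_0\rho_n$ hold. Fix this sample and its grid, and let $\epsilon$ be as in (11). Integrating $f_n$ as in the definition of $F_i$ gives a step function of width $h_i$ within $\epsilon$ of $F_i$ in $L_r$. So $N_i(\epsilon)\le\lceil1/h_i\rceil$, and (8) forces $h_i\le\ell/4$ when $n$ is large. The grid cells contained in $Q$ then form an array with edges at least $\ell/2$ and with $N(\epsilon)\le CK$. Moreover, every array whose cells are unions of these cells has

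$$Z\le n\int_Q|f_n-f|\le n\epsilon.$$

Suppose that $K>n/\log n$. Along each axis merge groups of $b_i\le k_i$ consecutive cells and discard the remainder. This retains at least half of each edge. Increasing one $b_i$ by one divides the number of cells by at most 4, so we can reach an array having between $n/(4\log n)$ and $n/\log n$ cells. Then (13) gives $\epsilon\ge\eta/(2\sqrt{\log n})$, which is false for large $n$.

Hence $K\le n/\log n$. Now either $K<\log^2n$, or (13) gives $K\le n\epsilon^2/\eta^2$. This proves (11).

### (C). Necessity of (2), and the case $r>d$

If $\liminf\rho_n>0$, then (2) is obvious. Otherwise let $n_k$ be the least $n$ with $\rho_n\le2^{-k}$. Then $n_k\to\infty$, and

$$\sum_{k\ge1}2^{-k(1+2/r)}\sum_{n<n_k}n^{1/r-1}\le\sum_nn^{1/r-1}\sum_{k\ge1:\,2^{-k}<\rho_n}2^{-k(1+2/r)},$$

with equality when $\rho_n$ is nonincreasing. The inner sum on the right is at most $C\rho_n^{1+2/r}$, and is at least $c\rho_n^{1+2/r}$ if $\rho_n\le1$. Consequently

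$$\sum_k2^{-k}(4^{-k}n_k)^{1/r}=\infty \tag{14}$$

implies (2), and is equivalent to (2) for nonincreasing sequences.

In proving parts (i) and (iii) of Theorem 1 we may multiply $\rho_n$ by a constant, so we take $C_0=1$.

Let $r\le d$ and suppose that (2) fails. Then the series in (14) converges. In particular $\log n_k=O(k)$, so for large $k$ we may apply (11) with $n=n_k$ and $\epsilon=2^{-k}$. We get

$$N(2^{-k})\le C(4^{-k}n_k+k^2). \tag{15}$$

Thus the left side of (10) tends to zero as $k\to\infty$. The right side is at least $c$, a contradiction.

Let $r>d$ and $\rho_n=o(n^{-1/(d+2)})$. Then $n_k=o(2^{(d+2)k})$, and (15) holds again. For any $\delta>0$ we obtain $N(2^{-k})\le\delta2^{dk}$ for all large $k$. Since $1/r-1/d<0$, (10) gives

$$C\delta^{1/r}2^{-k(1-d/r)}\ge c\,\delta^{1/r-1/d}2^{-k(1-d/r)}.$$

This is impossible for small $\delta$.

### (D). Sufficiency of (2)

We first reduce (3) and (4) to a question of approximation. Let $f\le1$ be a density vanishing outside $[0,2]^d$, and let $\rho_n\to0$. Suppose that for each large $n$ there are positive integers $q_1,\dots,q_d$ and a function $g$, constant on the cells of the grid with origin $0$ and widths $1/q_i$, such that

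$$\|f-g\|_r\le C\rho_n,\qquad q:=q_1\cdots q_d\le Cn\rho_n^2. \tag{16}$$

We show that (3) then holds, and that (4) holds if $n\rho_n^2\ge n^\delta$ for large $n$.

Multiplying $q_1$ by an integer, we may assume $q\ge cn\rho_n^2$ as well. Form the histogram on this grid. Averaging over cells is a contraction of $L_r$ which fixes $g$, so $\|f-Ef_n\|_r\le2\|f-g\|_r$. Further,

$$\|f_n-Ef_n\|_r^r=(q/n)^{r/2}q^{-1}\sum_\Delta W_\Delta,\qquad W_\Delta=\big|\sqrt{q/n}\,(\nu(\Delta)-np(\Delta))\big|^r,$$

where the sum is over the $2^dq$ cells in $[0,2)^d$. Rosenthal's inequality [10, p. 23] states that, for independent centred variables $Z_j$ and $s\ge2$,

$$E\Big|\sum Z_j\Big|^s\le C_s\Big\{\Big(\sum EZ_j^2\Big)^{s/2}+\sum E|Z_j|^s\Big\}.$$

Since $np(\Delta)\le n/q$ and $n/q\to\infty$, each moment of $W_\Delta$ is bounded uniformly in $n$ and $\Delta$. This gives (3).

The same moment bounds hold under $P^*$, because a Poisson law is a limit of binomial laws. Under $P^*$ the $W_\Delta$ are independent. A second use of Rosenthal's inequality gives a constant $C$ such that $P^*(\sum W_\Delta>Cq)=O(q^{-s})$ for every $s$. If $q\ge cn^\delta$, then (12) and the Borel–Cantelli lemma yield (4).

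All our examples are densities of $U+\xi$. Here $U$ is uniform on $[0,1)^d$, and $\xi$ is independent of $U$ and has independent coordinates in $[0,1]$. Thus

$$f(x)=\prod_{i=1}^dP\big(x^{(i)}-1<\xi_i\le x^{(i)}\big), \tag{17}$$

which is continuous when the $\xi_i$ have no atoms. Let $\xi'$ be another vector independent of $U$, with each $\xi_i'$ an integer multiple of $1/q_i$. The density $g$ of $U+\xi'$ is constant on the cells of the above grid. Minkowski's inequality, applied to the indicators of the two translated unit cubes, gives

$$\|f-g\|_r\le\sum_iE\big(2|\xi_i-\xi_i'|\big)^{1/r}. \tag{18}$$

Now assume the hypotheses of Theorem 1(ii), and define $n_k$ as in (C). Since $\rho_{n+1}^2\ge\rho_n^2/2$, we have $\rho_{n_k}^2\ge4^{-k}/2$ for large $k$. Put $P_0=1$, and for $k\ge1$ let $P_k$ be the least of $1,2,4,\dots$ which is at least $n_k\rho_{n_k}^2$. Then $P_k\uparrow\infty$, and by (14),

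$$\sum_k2^{-k}P_k^{1/r}=\infty. \tag{19}$$

We divide the positive integers into consecutive finite blocks $B_1,B_2,\dots$, and at the same time define integers $q_{ik}$ with $\prod_iq_{ik}=P_k$. Start from $q_{i0}=1$. The block $B_j$ belongs to the axis $i\equiv j\pmod d$. For $k\in B_j$ put $q_{ik}=q_{i,k-1}P_k/P_{k-1}$, and leave the integers for the other axes unchanged.

Within the block, $q_{ik}$ is a fixed multiple of $P_k$. By (19) we can therefore make $B_j$ so long that there are numbers $\pi_k$, $k\in B_j$, with

$$0\le\pi_k\le2^{-k}q_{ik}^{1/r},\qquad\pi_k=0\ \text{ if }q_{ik}<2^j,\qquad\sum_{k\in B_j}\pi_k=\tfrac12.$$

Let $T_1,T_2,\dots$ be independent, with $P(T_j=k)=\pi_k$ for $k\in B_j$ and $P(T_j=0)=1/2$. Put $Y_j=1/q_{ik}$ if $T_j=k\in B_j$, and $Y_j=0$ if $T_j=0$. Define

$$\xi_i=\sum_{j\equiv i}Y_j.$$

Since $Y_j\le2^{-j}$, we have $\xi_i\in[0,1]$.

Each $Y_j$ takes finitely many values, none with probability above $1/2$. For any $L$ we can choose $L$ indices $j\equiv i$ so far apart that the sum of the corresponding $Y_j$ determines its terms. The atoms of this sum are at most $2^{-L}$, and adding an independent variable does not increase the largest atom. So $\xi_i$ has no atoms, and $f$ is continuous.

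Given a large $n$, choose $k$ with $n_k\le n<n_{k+1}$, and put

$$\xi_i'=\sum_{j\equiv i}Y_jI(T_j\le k).$$

This is a multiple of $1/q_{ik}$. By the subadditivity of $t^{1/r}$ and the bound on the $\pi_m$,

$$\sum_iE|\xi_i-\xi_i'|^{1/r}\le\sum_{m>k}2^{-m}=2^{-k}<2\rho_n.$$

Also $\prod_iq_{ik}=P_k\le2n\rho_n^2$. In view of (18), condition (16) holds. Theorem 1 is proved.

### (E). Upper bounds for $D(\alpha)$

Let $\lambda>1$, and put

$$\mu=1-\alpha+\alpha\lambda^d,\qquad\Lambda=\sum_{j=0}^{d-1}\min(1,\mu\lambda^{-j}).$$

We construct a compactly supported density of Hölder order $\alpha$ which satisfies (3) and (4) with $\rho_n=n^{-1/(2+\Lambda/\tau)}$. This will show that

$$D(\alpha)\le\Lambda/\tau. \tag{20}$$

Let $E_i$ be the union of the intervals $[\lambda^j,\mu\lambda^j]$ over all $j\in\mathbb Z$ with $j\equiv i\pmod d$. The proportion of $[0,t]$ occupied by $E_i$ is smallest when $t$ is a left endpoint, and there it equals $(\mu-1)/(\lambda^d-1)=\alpha$. Let $H_i$ be the set of integers $u\ge1$ such that $(u-1,u]$ meets $E_i$. Then $H_i$ has at least $\alpha s$ elements in $[1,s]$, for each integer $s\ge1$. Denote the largest of them by $L_i(s)$.

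If $\lambda^m\le s<\lambda^{m+1}$ and $i\equiv m-j$ with $0\le j<d$, then $L_i(s)\le1+\min(s,\mu\lambda^{m-j})$. Hence

$$\sum_iL_i(s)\le d+\Lambda s.$$

Let the $\zeta_{iu}$ be independent, each equal to 0 or 1 with probability $1/2$. Put

$$\xi_i=\sum_{u\in H_i}\zeta_{iu}2^{-u},\qquad\xi_i'=\sum_{u\in H_i,\ u\le s}\zeta_{iu}2^{-u}.$$

Then $0\le\xi_i-\xi_i'\le2^{-s}$. The variable $\xi_i'$ is a multiple of $2^{-L_i(s)}$, and its atoms are at most $2^{-\alpha s}$. It follows that $\xi_i$ gives probability at most $3\cdot2^{-\alpha s}$ to any interval of length $2^{-s}$. So the density (17) is Hölder of order $\alpha$.

The distribution functions of $\xi_i$ and $\xi_i'$ differ by at most $2^{-\alpha s}$, whence $\|f-g\|_\infty\le C2^{-\alpha s}$. By (18) with $r=1$, we also have $\|f-g\|_1\le C2^{-s}$. Therefore, with $q_i=2^{L_i(s)}$,

$$\|f-g\|_r\le C2^{-\tau s},\qquad q\le2^{d+\Lambda s}.$$

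Choosing $s$ so that $2^{-\tau s}$ is of the order of $\rho_n$, we obtain (16), and with it (3), (4) and (20).

We use (20) in four cases.

- For $\alpha=1$ we have $\Lambda=d$ and $\tau=1$. Since $D(\alpha)$ is nondecreasing, $D(\alpha)\le d$ for all $\alpha$.
- With $\lambda=\alpha^{-1/d}$ we have $\Lambda/\tau\to r$ as $\alpha\to0$. Theorem 1 gives $D(\alpha)\ge\min(r,d)$, so Theorem 2(i) follows.
- If $\alpha d<d-1$, comparison of derivatives at $\lambda=1$ shows that $\mu<\lambda^{d-1}$ for $\lambda$ slightly greater than 1. Then $\Lambda<d$, so $D(\alpha)<d$ when $r=1$.
- If $d=2$ and $\alpha<1/2$, the choice $\lambda=\sqrt{(1-\alpha)/\alpha}$ gives $\Lambda=1+2\sqrt{\alpha(1-\alpha)}$. This proves the upper bound in (5).

### (F). Lower bounds for $D(\alpha)$

Let $f$ be locally Hölder of order $\alpha$ and admit the rate $n^{-1/(D_0+2)}$. Taking $n=\lceil(C_0/\epsilon)^{D_0+2}\rceil$ in (11), we get $N(\epsilon)\le C\epsilon^{-D_0}$ for small $\epsilon$. Fix any $D>D_0$ and then $\theta\in(1,D/D_0)$. The nondecreasing functions

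$$\phi_i(k)=3+\log_2N_i(2^{-\theta k})$$

satisfy

$$\sum_i\phi_i(k)\le Dk\quad\text{for all large }k. \tag{21}$$

For each axis $i$ we classify the integers $k=1,2,\dots$ recursively as *active* or *idle*. Let $A_i(k)$ be the number of active integers in $[1,k]$, and put

$$s_i(k)=A_i(k)+r\{k-A_i(k)\},\qquad s_i(0)=0.$$

Call $k$ idle if $k>k_*$ and $\phi_i(k)\le s_i(k-1)+1$, and active otherwise. Here $k_*$ is a large constant, chosen below. By this definition,

$$\phi_i(k)>s_i(k)\ge k\quad\text{if }k>k_*\text{ is active for axis }i. \tag{22}$$

Let $k_1<\dots<k_J$ be the first $J$ idle integers, and put $k_0=0$. Apply (7) with $\epsilon_j=2^{-\theta k_j}$ and $w_j=2^{-s_i(k_j)}$. Idleness gives $4N_i(\epsilon_j)\le2^{s_i(k_j-1)}$, so $2w_JN_i(\epsilon_J)\le1$. The integers strictly between $k_{j-1}$ and $k_j$ are active, so also

$$4w_{j-1}N_i(\epsilon_j)\le2^{s_i(k_j-1)-s_i(k_{j-1})}=2^{k_j-k_{j-1}-1}.$$

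The right side is an integer. Hence $K_j\le2^{A_i(k_j)}$, and the $j$-th term of the sum in (7) is at most $2^{-(\theta-1)k_j}$. Choose $k_*$ so large that this sum is less than half the constant in (7). Since $\omega(w)\le Cw^\alpha$, we conclude that

$$A_i(k)-\alpha s_i(k)\ge-C$$

at every idle $k$. The left side starts at zero and does not decrease at an active integer, so the inequality holds for all $k$. Equivalently,

$$A_i(k)\ge\beta k-C,\qquad\text{where }\beta=\alpha/\tau. \tag{23}$$

**The threshold.** The condition $\alpha\ge(d-1)/(d+r-1)$ is the same as $\beta\ge1-1/d$. By (23), each axis then has at most $k/d+C$ idle integers in $[1,k]$.

Suppose that $D<d$. For each large $k$, (21) provides an axis with $\phi_i(k)\le Dk/d$. By (22) and monotonicity, all integers in $(Dk/d,\,k]$ are idle for this axis. In particular, every large integer is idle for some axis. Together with the preceding upper bound, this shows that each axis has $k/d+O(1)$ idle integers in $[1,k]$. As $d\ge2$, runs of consecutive idle integers must then have bounded length. But we have just found runs of length at least $(1-D/d)k-1$.

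Hence $D\ge d$, and letting $D\downarrow D_0$ gives $D_0\ge d$. With (E), this proves Theorem 2(ii).

**The plane.** Let $d=2$ and suppose that $D<2$. By (21) and (22), no large integer is active for both axes. By (23), each axis has infinitely many active integers. So the large active integers fall into successive groups which belong alternately to the two axes.

Let $x_j$ and $y_j$ be the first and last members of the $j$-th group. Put $u_j=A_i(y_j)$, where $i$ is the axis of that group, and put $v_j=u_j+u_{j-1}$. For large $j$,

$$v_j\le y_j+C,\qquad v_j-v_{j-1}\le y_j-x_j+1,\qquad v_j\ge\beta(x_{j+2}+x_{j+1})-C. \tag{24}$$

The first inequality holds because the two active sets are eventually disjoint. The second holds because $u_j-u_{j-2}$ is the size of the $j$-th group. The third follows from (23), since $u_j=A_i(x_{j+2}-1)$.

Now use (21) at $k=x_{j+1}$. By (22), the axis of the $j$-th group contributes at least $ry_j-(r-1)u_j$. The other axis contributes at least $rx_{j+1}-(r-1)(u_{j-1}+1)$. With $\kappa=D-r$, this gives

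$$ry_j-(r-1)v_j\le\kappa x_{j+1}+C. \tag{25}$$

By (25) and the first inequality in (24), $x_j\le y_j\le\kappa x_{j+1}+C$. Thus $\kappa>0$. Since $\kappa<2-r\le1/r$, it also follows that $\liminf x_{j+1}/x_j>r$, and so $jr^j=o(x_j)$.

By (25) and the second inequality in (24),

$$v_j-rv_{j-1}\le\kappa x_{j+1}-rx_j+C.$$

Put $S_j=\sum_{l=1}^jr^{j-l}x_l$, so that $x_j=S_j-rS_{j-1}$. The last inequality says that $z_j=v_j-\kappa S_{j+1}+rS_j$ satisfies $z_j\le rz_{j-1}+C$. Hence $z_j\le Cjr^j=o(S_j)$. Inserting the third inequality in (24), we obtain

$$\beta S_{j+2}+r(1-\beta)S_j\le\{\kappa+(r-1)\beta\}S_{j+1}+o(S_j).$$

Divide by $S_{j+1}$ and write $t_j=S_{j+1}/S_j\ge1$. Then

$$\beta t_{j+1}+r(1-\beta)/t_j\le\kappa+(r-1)\beta+o(1).$$

So $t=\limsup t_j$ is finite. Passing to a subsequence along which $t_{j+1}\to t$, we find

$$\kappa+(r-1)\beta\ge\beta t+r(1-\beta)/t\ge2\sqrt{r\beta(1-\beta)}.$$

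Since $\beta=\alpha/\tau$ and $r(1-\beta)=(1-\alpha)/\tau$, this reads

$$D\ge\{1+2\sqrt{\alpha(1-\alpha)}\}/\tau.$$

Letting $D\downarrow D_0$ proves the lower bound in (5). The argument applies also to $\alpha=1/2$, where it gives $D(1/2)=2$ because $\tau\le1$. By monotonicity, $D(\alpha)=2$ for all $\alpha\ge1/2$. Theorem 2 is proved. ∎

**Remark 1.** The separate widths allowed in [5] are essential. If the cells must be cubes, the proof of (11) gives the same bound for $N_1(\epsilon)^d$ in place of $N(\epsilon)$. A rate $n^{-1/(D+2)}$ with $0<D<d$ would then imply $N_{1k}\le C2^{Dk/d}$, contrary to (9). So with cubic cells no continuous density improves on the classical exponent, for any $r$.

**Remark 2.** For $d\ge3$, $r<d$ and $\alpha<(d-1)/(d+r-1)$, we have not determined the exact value of $D(\alpha)$. An upper bound is given by (20).
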